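# Commitment dates and the convergence of information-based bounds for stochastic optimization problems in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn's stage-aggregation scheme brackets the optimal value of a convex stochastic optimization problem in continuous time, with penalized random constraints, by delaying and by anticipating observations. This article shows that the convergence theorem stated for the scheme is false for the upper bounds. In a linear example with one decision variable they exceed the optimal value by at least 1/2 on every finite grid. We then determine when convergence holds along nested finite grids of vanishing mesh. The deterministic constraints single out countably many *commitment dates*, at which a choice cannot be postponed. The data and the grids single out countably many *missed dates*, at which sampling does not recover the available information. The upper bounds converge if these two sets are disjoint. Conversely, every commitment date destroys convergence for some data and cost, and every missed date of a Markov martingale with integrable supremum does so for some problem. The proof rests on a theorem that holds for all filtrations and needs no constraint qualification: under bounded convex deterministic constraints with finite-dimensional linear dynamics, every feasible policy is an $L^1$ limit of feasible policies on finite scenario trees. Two further examples show that this fails for nonconvex constraints and for path-dependent linear constraints.

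**Key words.** Stochastic optimization, stage-aggregation, scenario trees, convergence of filtrations, state constraints

## 1 Introduction

We examine the stage-aggregation scheme of Kuhn [8] for convex stochastic optimization problems in continuous time. In these problems a bounded policy obeys deterministic convex constraints and linear dynamics, while constraints that involve random data are penalized. The scheme observes the data on a finite grid. Delaying the observations yields an upper bound on the minimum, and anticipating them yields a lower bound. Theorem 7.7 of [8], its main result, asserts that both bounds converge to the minimum as the grid is refined. (All references to [8] are to the version dated October 30, 2008.)

The assertion about the upper bounds is false as stated. It depends on [8, Proposition 7.1(ii)], according to which every feasible policy is a limit of feasible policies with delayed information. The argument given there produces delayed approximations but does not make them satisfy the dynamic constraints. We show that this can be impossible. The bounding property and the convergence of the lower bounds are not affected.

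The purpose of this article is to find the range in which the assertion is true. Under the assumptions of [8], convergence can fail only if a commitment date of the constraints is also a date whose information the grids miss (Theorem 6.4). This is sharp in two senses. For given constraints, the upper bounds converge for all data and costs if and only if there is no commitment date. For a given Markov martingale with integrable supremum in the objective, they converge for all constraints and costs if and only if there is no missed date. The sufficient condition also covers other approximations of the information, such as quantized or noisy observations (Theorem 6.2). We do not address rates of convergence.

The difficulty is to restore feasibility when the coefficients are merely measurable and no strictly feasible policy exists. Convexity, compactness and continuity of the filtration do not suffice: we construct a convex problem with path-dependent constraints in which no policy with finitely many stages is nearly optimal. The proof therefore has to use the finite dimension of the state.

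In discrete time, aggregation bounds were developed in [2, 14, 7], and convergent discretizations are studied in [10, 3]. Our condition on the information uses Kudō's lower limit of σ-algebras [6]; see [4] for convergence of filtrations. Recent work in continuous time treats policies based on finitely many observations [9, 11] and stability under couplings that are causal up to a small time shift [1, 5]. To our knowledge, these results do not preserve general hard constraints of the form (3.1). Two of our tools are classical in origin. Lemma 5.1 mixes a policy with an interior point, as in arguments based on Slater's condition, and Lemma 5.3 is a conditional substitute for an Auerbach basis.

Sections 2 and 3 fix the notation and recall the scheme. Section 4 introduces commitment dates and gives the counterexamples. Section 5 proves that policies on scenario trees are dense, and Section 6 derives the convergence criterion. Section 7 treats nonconvex and path-dependent constraints.

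## 2 Preliminaries

We work on a complete probability space $(\Omega,\mathcal A,P)$ and on the interval $\mathbb T:=[0,T]$. Random objects are printed in boldface. Every σ-algebra is understood to contain the null sets, and it is called finite or trivial if it is so up to null sets. We write $|\cdot|$ for the 1-norm on Euclidean spaces and $[\,\cdot\,]^+$ for the positive part.

A *path* is an element of $L^1:=L^1(\mathbb T;\mathbb R^n)$, whose norm is denoted by $\|\cdot\|$. The path $x\oplus_b y$ equals $x$ on $[0,b]$ and $y$ on $(b,T]$. We regard bounded measurable processes as random paths. Distances between them refer to the metric $\mathrm E\|\boldsymbol x-\boldsymbol y\|$.

For a filtration $\mathbb G=\{\mathcal G_t\}_{t\in\mathbb T}$, put $\mathcal G_t^+:=\bigcap_{s>t}\mathcal G_s$ for $t<T$ and $\mathcal G_T^+:=\mathcal G_T$. A random path $\boldsymbol x$ is *$\mathbb G$-adapted* if $\boldsymbol x1_{[0,t]}$ is $\mathcal G_t$-measurable for every $t$. This agrees with non-anticipativity in the sense of [8], as one sees by passing to predictable versions [8, Appendix A]. Since $t\mapsto\boldsymbol x1_{[0,t]}$ is continuous, $\mathbb G$ and $\mathbb G^+$ have the same adapted random paths. For the same reason, if $\mathbb G$ is constant on $[a,b)$ and $\boldsymbol x$ is adapted, then $\boldsymbol x1_{[0,b]}$ is $\mathcal G_a$-measurable.

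Conditional expectations of random paths are Bochner conditional expectations. Let $K\subset L^1$ be nonempty, bounded, closed and convex. If $\boldsymbol q\ge0$ is bounded and $\boldsymbol x\in K$ on $\{\boldsymbol q>0\}$, then

$$\mathrm E(\boldsymbol q\boldsymbol x|\mathcal G)\in \mathrm E(\boldsymbol q|\mathcal G)\,K\quad\text{a.s.},\tag{2.1}$$

because $K$ is an intersection of countably many closed half-spaces.

## 3 Problem formulation

Let $K$ be the set of paths that satisfy

$$x_t\in\Gamma(t),\qquad W_1(t)x_t+\int_0^tW_2(s)x_s\,\mathrm ds=h(t)\qquad\text{for a.e. }t.\tag{3.1}$$

We denote by $X_{\rm c}(\mathbb G)$ the set of $\mathbb G$-adapted random paths with values in $K$, and we call its elements *policies*. The data process $\boldsymbol\zeta=(\boldsymbol\eta,\boldsymbol\xi)$ generates the filtration $\mathbb F$. Given a penalty vector $\pi\ge0$, set $\ell(x,\eta,\xi,t):=c(x,\eta,t)+\pi\cdot[f(x,\xi,t)]^+$. The problem approximated in [8] is

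$$\underset{\boldsymbol x\in X_{\rm c}(\mathbb F)}{\text{minimize}}\quad\Phi(\boldsymbol x):=\mathrm E\int_0^T\ell(\boldsymbol x_t,\boldsymbol\eta_t,\boldsymbol\xi_t,t)\,\mathrm dt.\tag{$\mathcal P$}$$

We keep the assumptions of [8] and their labels.

- **(C1)** The functions $c$ and $f$ are Borel. The cost $c$ is convex in $x$ and concave in $\eta$. Moreover, $f=f_1(x,t)+f_2(\xi,t)$, where the components of $f_1$ and $f_2$ are convex in their first argument.
- **(C2)** We have $|c|\le\psi_x(|x|)\psi_\eta(|\eta|)$ and $|f|\le\psi_x(|x|)\psi_\xi(|\xi|)$ for some nonnegative, convex, nondecreasing functions $\psi_x,\psi_\eta,\psi_\xi$.
- **(C3)** The process $\boldsymbol\zeta$ is a Markov martingale, right-continuous with left limits (rcll). Both $\sup_t\psi_\eta(|\boldsymbol\eta_t|)$ and $\sup_t\psi_\xi(|\boldsymbol\xi_t|)$ have finite mean.
- **(C4)** The maps $\Gamma,W_1,W_2,h$ are Borel and bounded, and each $\Gamma(t)$ is nonempty, closed and convex.
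- **(C5)** Some policy in $X_{\rm c}(\mathbb F)$ satisfies $f(\boldsymbol x_t,\boldsymbol\xi_t,t)\le0$ almost everywhere.

As in [8], the Markov property means conditional independence of past and future given the present, at each fixed date.

The set $K$ is nonempty, closed and convex. Fix $M$ such that $|x|\le M$ on every $\Gamma(t)$ and $|W_2(t)x|\le M|x|$ on $\mathbb R^n$, and put $D:=2MT$. The *state* of a path $x$ at time $t$ is $S_tx:=\int_0^tW_2(s)x_s\,\mathrm ds$. Feasible paths can be joined whenever their states agree:

$$x,y\in K,\quad S_bx=S_by\quad\Longrightarrow\quad x\oplus_by\in K.\tag{3.2}$$

A *grid* is a finite subset of $\mathbb T$ that contains $0$ and $T$. We consider nested grids $\mathbb T_1\subset\mathbb T_2\subset\cdots$ whose mesh tends to zero. Let $\downarrow_J(t)$ and $\uparrow_J(t)$ be the results of rounding $t$ down and up to $\mathbb T_J$. Let $\mathbb F_J^\downarrow$ be the filtration with $\mathcal F^\downarrow_{J,t}:=\sigma(\boldsymbol\zeta_s\,|\,s\in\mathbb T_J,\ s\le t)$. The upper bound of [8, Theorem 6.3] is

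$$U_J:=\inf_{\boldsymbol x\in X_{\rm c}(\mathbb F_J^\downarrow)}\mathrm E\int_0^T\ell(\boldsymbol x_t,\boldsymbol\eta_{\downarrow_J(t)},\boldsymbol\xi_{\uparrow_J(t)},t)\,\mathrm dt.$$

In [8] the penalty contains a conditional expectation, which has no effect in the upper problem because its argument is already measurable. Theorem 7.7(i) of [8] asserts that $U_J\to\inf\mathcal P$.

**Lemma 3.1.** *Under (C1)–(C5), $\Phi$ is continuous on $X_{\rm c}(\mathbb F)$, and*

$$\lim_{J\to\infty}U_J=\inf\Big\{\Phi(\boldsymbol x)\,\Big|\,\boldsymbol x\in\bigcup_JX_{\rm c}(\mathbb F_J^\downarrow)\Big\}.$$

*Proof.* A finite convex-concave function is jointly continuous [13, Theorem 35.1], so $\ell$ is continuous in $(x,\eta,\xi)$. By (C2) and (C3), one integrable random variable dominates $|\ell|$ for all $|x|\le M$ and all data values along the sample path. Dominated convergence gives the continuity of $\Phi$. Since an rcll path has only countably many jumps, it also gives

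$$\mathrm E\int_0^T\sup_{|x|\le M}\big|\ell(x,\boldsymbol\eta_{\downarrow_J(t)},\boldsymbol\xi_{\uparrow_J(t)},t)-\ell(x,\boldsymbol\eta_t,\boldsymbol\xi_t,t)\big|\,\mathrm dt\to0.$$

The claim follows because the sets $X_{\rm c}(\mathbb F_J^\downarrow)$ increase with $J$. □

## 4 Commitment dates

Let $K_t^m$ be the set of $m$-tuples of paths in $K$ that coincide on $[0,t]$. Such a tuple describes $m$ alternatives that are all still open at time $t$.

**Definition 4.1.** *A date $t\in[0,T)$ is a commitment date of (3.1) if, for some $m$, the set $K_t^m$ is not contained in the closure of $\bigcup_{s>t}K_s^m$ in $(L^1)^m$.*

**Proposition 4.2.** *There are at most countably many commitment dates.*

*Proof.* Fix a countable base of each space $(L^1)^m$. If $t$ is a commitment date, some basic open set meets $K_t^m$ but no $K_s^m$ with $s>t$. This set determines $t$. □

**Example 4.3.** The reservoir constraints of [8, Example 3.5] have no commitment dates. One can stop all flows on $(t,t+\delta]$ and carry out the rest of any plan with delay $\delta$. The delayed plan is feasible and converges to the original one as $\delta\to0$.

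**Example 4.4.** Let $n=1$ and $a\in[0,T)$, and consider

$$0\le x_t\le1,\qquad[t-a]^+x_t=\int_0^tx_s\,\mathrm ds.\tag{4.1}$$

A solution vanishes on $[0,a]$, and $(t-a)^{-1}\int_0^tx_s\,\mathrm ds$ has derivative zero on $(a,T]$. Hence $K=\{u1_{(a,T]}\,|\,0\le u\le1\}$: a constant delivery rate $u$ is fixed at time $a$. Clearly $a$ is a commitment date. For any filtration $\mathbb G$,

$$X_{\rm c}(\mathbb G)=\{\boldsymbol u1_{(a,T]}\,|\,0\le\boldsymbol u\le1,\ \boldsymbol u\text{ is }\mathcal G_a^+\text{-measurable}\}.\tag{4.2}$$

**Proposition 4.5.** *There are linear problems with $n=1$ and $T=1$ that satisfy (C1)–(C5) and have the following properties.*

*(i) In the first, $\inf\mathcal P=-1/3$, and the upper bound is $0$ on every dyadic grid.*

*(ii) In the second, the data process is bounded and continuous, $\inf\mathcal P\le1/2$, and the upper bound is $1$ on every grid.*

*Proof.* (i) Use (4.1) with $a=1/3$. Let $c=-x\eta$, $f=0$, $\boldsymbol\xi=0$ and $\boldsymbol\eta_t=\boldsymbol\epsilon1_{\{t\ge1/3\}}$, where $\boldsymbol\epsilon$ is a fair random sign. The choice $\boldsymbol u=1_{\{\boldsymbol\epsilon=1\}}$ is optimal and costs $-1/3$. On a dyadic grid, the sampled filtration is trivial up to a date strictly after $1/3$. By (4.2), $\boldsymbol u$ is then deterministic, and its cost is zero.

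(ii) Use (4.1) with $a=0$. Let $c=x$, $f=\xi-x$, $\boldsymbol\eta=0$ and $\boldsymbol\xi_t=\boldsymbol\beta\boldsymbol w_t$. Here $\boldsymbol w$ is a Brownian motion absorbed at $\pm1$, and $\boldsymbol\beta$ is an independent fair $\{0,1\}$-variable. For each $t>0$ we have $\boldsymbol\beta=1_{\{\boldsymbol\xi_t\ne0\}}$ almost surely. Hence the martingale $\boldsymbol\xi$ is Markov, and $\boldsymbol\beta$ is $\mathcal F_0^+$-measurable. The policy $\boldsymbol u=\boldsymbol\beta$ satisfies $f\le0$ and costs $1/2$.

Put $p:=\int_0^1P(\boldsymbol\xi_t=1)\,\mathrm dt>0$, and take any $\pi\ge1/p$. On any grid, the policies of the upper problem are deterministic constants $u$. Since the level $1$ is absorbing, such a policy costs at least $u+\pi p(1-u)\ge1$. The constant $u=1$ costs exactly $1$. □

**Remark 4.6.** The system (4.1) can be written with constant coefficients. Generate the variables $\int_0^tx_s\,\mathrm ds$, $t$ and $t^2$ by integration from $x$ and a variable fixed at $1$. Require that, together with $x$, they lie in the convex hull of

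$$\{(x,[r-a]^+x,r,r^2)\,|\,0\le x\le1,\ r\in\mathbb T\}.$$

Strict convexity of $r^2$ makes this equivalent to (4.1). Thus regularity of the coefficients in time does not restore convergence.

## 5 Scenario trees

In this section we assume only (C4) and $K\ne\emptyset$, and all filtrations are right-continuous. Define

$$E_t:=S_t\big(\operatorname{span}(K-K)\big)\subset\mathbb R^n,\qquad d(t):=\dim E_t.$$

The function $d$ is lower semicontinuous, because $t\mapsto S_tx$ is continuous for every path $x$. We first show that small errors in the state can be repaired on compact sets where $d$ does not jump. Finite sets are a special case.

**Lemma 5.1.** *Let $C\subset\mathbb T$ be compact, and let the restriction of $d$ to $C$ be continuous. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $\mathbb G$ be a filtration, let $b_1<\dots<b_m$ lie in $C$, and let $\boldsymbol y^0,\dots,\boldsymbol y^m$ be random elements of $K$. Assume that*

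$$\boldsymbol y:=\boldsymbol y^0\oplus_{b_1}\boldsymbol y^1\oplus_{b_2}\cdots\oplus_{b_m}\boldsymbol y^m$$

*is $\mathbb G$-adapted, that each mismatch $\boldsymbol e_j:=S_{b_j}(\boldsymbol y^{j-1}-\boldsymbol y^j)$ is $\mathcal G_{b_j}$-measurable, and that $\mathrm E\sum_j|\boldsymbol e_j|\le\delta$. Then $\operatorname{dist}(\boldsymbol y,X_{\rm c}(\mathbb G))\le\varepsilon$.*

*Proof.* For $t\in C$, choose $d(t)$ elements of $K-K$ whose states at $t$ form a basis of $E_t$. Their states remain independent at nearby dates, so they form a basis of $E_s$ for all nearby $s\in C$. By compactness, there are $u^i,v^i\in K$, $i=1,\dots,r$, such that the vectors $S_t(u^i-v^i)$ span $E_t$ for every $t\in C$. Set

$$x^\circ:=\frac1{2r}\sum_i(u^i+v^i),\qquad V\alpha:=\frac1{2r}\sum_i\alpha_i(u^i-v^i).$$

Then $x^\circ+V\alpha\in K$ whenever $|\alpha|\le1$. The matrices $S_tV$ are continuous in $t$ and have locally constant rank on $C$. Their Moore–Penrose inverses $R_t$ are therefore bounded on $C$, say by $\kappa$.

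Fix $\theta\in(0,1)$, and define for $j=0,\dots,m$

$$\boldsymbol\alpha_j:=\frac{1-\theta}\theta\sum_{i=1}^jR_{b_i}\boldsymbol e_i,\qquad\boldsymbol w^j:=(1-\theta)\boldsymbol y^j+\theta(x^\circ+V\boldsymbol\alpha_j).$$

Since $\boldsymbol e_j\in E_{b_j}$, we have $S_{b_j}\boldsymbol w^j=S_{b_j}\boldsymbol w^{j-1}$. The random path $\boldsymbol w:=\boldsymbol w^0\oplus_{b_1}\cdots\oplus_{b_m}\boldsymbol w^m$ is adapted, and $S_{b_j}\boldsymbol w=S_{b_j}\boldsymbol w^{j-1}$. In particular, this state is $\mathcal G_{b_j}$-measurable.

Let $A_j\in\mathcal G_{b_j}$ be the event that $j$ is the first index with $|\boldsymbol\alpha_j|>1$. Outside these events, (3.2) gives $\boldsymbol w\in K$, and $\|\boldsymbol w-\boldsymbol y\|\le D\theta$. On $A_j$, replace $\boldsymbol w$ after time $b_j$ by $\mathrm E(1_{A_j}\boldsymbol w^{j-1}|\mathcal G_{b_j})$. On $A_j$ this continuation lies in $K$ by (2.1), and its state at $b_j$ is $S_{b_j}\boldsymbol w$. The result is a policy $\boldsymbol x\in X_{\rm c}(\mathbb G)$. By Markov's inequality,

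$$\mathrm E\|\boldsymbol x-\boldsymbol y\|\le D\theta+D\kappa\delta/\theta.$$

It remains to choose $\theta$, and then $\delta$, small enough. □

To *freeze* $\mathbb G$ on $[a,b)$ means to replace $\mathcal G_t$ by $\mathcal G_a$ for $a\le t<b$. The result is a right-continuous subfiltration of $\mathbb G$.

**Lemma 5.2.** *Let $d$ be constant on the compact set $C$, and let $\boldsymbol x\in X_{\rm c}(\mathbb G)$ and $\varepsilon>0$. There are finitely many disjoint intervals $[a_j,b_j)$ with $C\subset\{0\}\cup\bigcup_j(a_j,b_j]$ such that the filtration $\mathbb G'$ obtained by freezing on them satisfies $\operatorname{dist}(\boldsymbol x,X_{\rm c}(\mathbb G'))\le\varepsilon$.*

*Proof.* Divide $(0,T]$ into finitely many left-open, right-closed cells of length at most $\mu$. For the $j$th of the $m$ cells that meet $C$, let $a_j$ be its left endpoint and $b_j$ its last point in $C$. Put $\boldsymbol y^{j-1}:=\mathrm E(\boldsymbol x|\mathcal G_{a_j})$ and $\boldsymbol y^m:=\boldsymbol x$, and form $\boldsymbol y$ as in Lemma 5.1.

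Since $\boldsymbol y^{j-1}=\boldsymbol x$ on $[0,a_j]$, the random path $\boldsymbol y$ equals $\boldsymbol x$ outside the intervals $(a_j,b_j]$. It is $\mathbb G'$-adapted. Its mismatches are

$$\boldsymbol e_j=\int_{a_j}^{b_j}W_2(t)(\boldsymbol y_t-\boldsymbol x_t)\,\mathrm dt,$$

and they are measurable with respect to $\mathcal G'_{b_j}=\mathcal G_{b_j}$. Moreover, $\sum_j|\boldsymbol e_j|\le M\|\boldsymbol y-\boldsymbol x\|$.

Let $\boldsymbol x^\mu_t:=\boldsymbol x_{t-\mu}$ for $t\ge\mu$, and $\boldsymbol x^\mu_t:=0$ otherwise. The restriction of $\boldsymbol x^\mu$ to $(a_j,b_j]$ is $\mathcal G_{a_j}$-measurable. Consequently $\mathrm E\|\boldsymbol y-\boldsymbol x\|\le2\,\mathrm E\|\boldsymbol x^\mu-\boldsymbol x\|$, which tends to zero with $\mu$. Lemma 5.1 now applies, since its $\delta$ does not depend on the dates $b_j$ or on their number. □

We also need to freeze the information immediately after a given date $a$. Lemma 5.1 does not achieve this, because its constant $\kappa$ may blow up as the repair date decreases to $a$. Instead we will recover a fixed fraction of the policy at a time. The next lemma provides a fraction that depends only on $n$.

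Fix $a\in[0,T)$ and $\boldsymbol x\in X_{\rm c}(\mathbb G)$. Write $\mathrm E_a:=\mathrm E(\cdot|\mathcal G_a)$ and $\bar{\boldsymbol x}:=\mathrm E_a\boldsymbol x$.

**Lemma 5.3.** *For every $s\in(a,T]$ there are $\mathcal G_s$-measurable random vectors $\boldsymbol p^s,\boldsymbol q^s$ in $\mathbb R^n$ with*

$$\mathrm E_a\boldsymbol p^s=\mathrm E_a\boldsymbol q^s=0,\qquad\mathrm E_a|\boldsymbol p^s|\le n2^n,\qquad\max_i|\boldsymbol q_i^s|\le1,$$

*such that the $\mathcal G_a$-measurable linear map $\boldsymbol V^s\alpha:=\sum_i\alpha_i\,\mathrm E_a(\boldsymbol q_i^s\boldsymbol x)$ almost surely satisfies*

$$S_s(\boldsymbol x-\bar{\boldsymbol x})=S_s\boldsymbol V^s\boldsymbol p^s,\tag{5.1}$$

$$\gamma\bar{\boldsymbol x}+\boldsymbol V^s\alpha\in\gamma K\quad\text{whenever }|\alpha|\le\gamma.\tag{5.2}$$

*Proof.* We eliminate the coordinates of $\boldsymbol z^0:=S_s(\boldsymbol x-\bar{\boldsymbol x})$ one by one. For $i=1,\dots,n$, let $\boldsymbol\phi_i$ be the $i$th coordinate of $\boldsymbol z^{i-1}$ and $\boldsymbol\sigma_i$ its sign. With the convention $0/0=0$, put

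$$\boldsymbol p_i:=\frac{\boldsymbol\phi_i}{\mathrm E_a|\boldsymbol\phi_i|},\qquad\boldsymbol u^i:=\mathrm E_a(\boldsymbol\sigma_i\boldsymbol z^{i-1}),\qquad\boldsymbol z^i:=\boldsymbol z^{i-1}-\boldsymbol p_i\boldsymbol u^i.$$

By induction, the first $i$ coordinates of $\boldsymbol z^i$ vanish, $\mathrm E_a\boldsymbol z^i=0$, $\mathrm E_a\boldsymbol p_i=0$ and $\mathrm E_a|\boldsymbol p_i|\le1$. The same induction gives $\boldsymbol u^i=\mathrm E_a(\boldsymbol q_i\boldsymbol z^0)$, where

$$\boldsymbol q_i:=\boldsymbol\sigma_i-\sum_{j<i}\mathrm E_a(\boldsymbol\sigma_i\boldsymbol p_j)\,\boldsymbol q_j,\qquad|\boldsymbol q_i|\le2^{i-1}.$$

In particular, $\boldsymbol u^i$ is bounded and $\boldsymbol z^i$ is integrable. As $\boldsymbol z^n=0$, we obtain $\boldsymbol z^0=\sum_i\boldsymbol p_i\,\mathrm E_a(\boldsymbol q_i\boldsymbol z^0)$.

Set $\boldsymbol p_i^s:=2^n\boldsymbol p_i$ and $\boldsymbol q_i^s:=2^{-n}(\boldsymbol q_i-\mathrm E_a\boldsymbol q_i)$. Then $S_s\mathrm E_a(\boldsymbol q_i^s\boldsymbol x)=2^{-n}\mathrm E_a(\boldsymbol q_i\boldsymbol z^0)$, which proves (5.1). By (2.1), the paths $\bar{\boldsymbol x}\pm\mathrm E_a(\boldsymbol q_i^s\boldsymbol x)=\mathrm E_a((1\pm\boldsymbol q_i^s)\boldsymbol x)$ lie in $K$. Taking convex combinations yields (5.2). □

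**Proposition 5.4.** *The policy $\boldsymbol x$ is a limit of policies each of which is adapted to $\mathbb G$ frozen on some interval $[a,b)$ with $b>a$.*

*Proof.* Let $\mathcal D$ be the set of policies in $X_{\rm c}(\mathbb G)$ that equal $\bar{\boldsymbol x}$ on $[0,b]$ for some $b>a$. It contains $\bar{\boldsymbol x}$, and its elements are adapted to frozen filtrations of the required kind. We must show that $\rho:=\operatorname{dist}(\boldsymbol x,\mathcal D)$ is zero.

Fix $\boldsymbol y\in\mathcal D$ and a corresponding $b$, which may be taken arbitrarily close to $a$. For $s\in(a,b)$, apply Lemma 5.3 at $s$ and at $b$, and define the $\mathcal G_s$-measurable quantities

$$\boldsymbol\theta:=\frac1{1+|\boldsymbol p^s|},\qquad\boldsymbol\gamma:=\mathrm E_a\big|\mathrm E(\boldsymbol p^b|\mathcal G_s)\big|,\qquad\boldsymbol\beta:=\boldsymbol\theta\sum_i\boldsymbol p_i^s\,\mathrm E_a(\boldsymbol q_i^s\boldsymbol p^b).$$

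Then $\boldsymbol\theta|\boldsymbol p^s|=1-\boldsymbol\theta$. Since $\boldsymbol q_i^s$ is $\mathcal G_s$-measurable and bounded by one, $|\boldsymbol\beta|\le(1-\boldsymbol\theta)\boldsymbol\gamma$. Equation (5.1) at the date $b$ gives

$$S_b\mathrm E_a(\boldsymbol q_i^s\boldsymbol x)=\mathrm E_a\big(\boldsymbol q_i^sS_b(\boldsymbol x-\bar{\boldsymbol x})\big)=S_b\boldsymbol V^b\,\mathrm E_a(\boldsymbol q_i^s\boldsymbol p^b),$$

and hence

$$\boldsymbol\theta S_b\boldsymbol V^s\boldsymbol p^s=S_b\boldsymbol V^b\boldsymbol\beta.\tag{5.3}$$

On the event $\{\boldsymbol\gamma\le1\}$, consider

$$\begin{aligned}\boldsymbol w&:=\boldsymbol\theta\boldsymbol x+\big[(1-\boldsymbol\theta)\bar{\boldsymbol x}-\boldsymbol\theta\boldsymbol V^s\boldsymbol p^s\big],\\ \boldsymbol w'&:=\boldsymbol\theta\boldsymbol x+(1-\boldsymbol\theta)(1-\boldsymbol\gamma)\boldsymbol y+\big[(1-\boldsymbol\theta)\boldsymbol\gamma\bar{\boldsymbol x}-\boldsymbol V^b\boldsymbol\beta\big].\end{aligned}$$

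By (5.2), the two brackets lie in $(1-\boldsymbol\theta)K$ and in $(1-\boldsymbol\theta)\boldsymbol\gamma K$, respectively. Thus $\boldsymbol w,\boldsymbol w'\in K$. Equation (5.1) gives $S_s\boldsymbol w=S_s\bar{\boldsymbol x}$. Equation (5.3) and the identity $S_b\boldsymbol y=S_b\bar{\boldsymbol x}$ give $S_b\boldsymbol w'=S_b\boldsymbol w$.

Let $\boldsymbol y^s:=\bar{\boldsymbol x}\oplus_s\boldsymbol w\oplus_b\boldsymbol w'$ on $\{\boldsymbol\gamma\le1\}$, and $\boldsymbol y^s:=\bar{\boldsymbol x}$ elsewhere. This random path is feasible by (3.2). It is adapted because the $\mathcal G_s$-measurable coefficients are used only after time $s$. So $\boldsymbol y^s\in\mathcal D$. Put $\boldsymbol\Delta:=\|\boldsymbol y-\boldsymbol x\|$. Since $\bar{\boldsymbol x}=\boldsymbol x$ on $[0,a]$, we have almost surely

$$\|\boldsymbol y^s-\boldsymbol x\|\le2M(b-a)+(1-\boldsymbol\theta)\boldsymbol\Delta+D\boldsymbol\gamma.$$

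Now let $s\downarrow a$. Backward martingale convergence and right-continuity yield $\mathrm E\boldsymbol\gamma\to\mathrm E|\mathrm E_a\boldsymbol p^b|=0$, and $\mathrm E(\boldsymbol\Delta|\mathcal G_s)\to\mathrm E_a\boldsymbol\Delta$ in mean. By Jensen's inequality, $\mathrm E_a\boldsymbol\theta\ge\theta_0:=(1+n2^n)^{-1}$. Therefore

$$\mathrm E(\boldsymbol\theta\boldsymbol\Delta)=\mathrm E(\boldsymbol\theta\,\mathrm E_a\boldsymbol\Delta)+o(1)\ge\theta_0\,\mathrm E\boldsymbol\Delta+o(1).$$

It follows that $\rho\le2M(b-a)+(1-\theta_0)\mathrm E\boldsymbol\Delta$. Letting $b\downarrow a$ and taking the infimum over $\boldsymbol y$, we find $\rho\le(1-\theta_0)\rho$. Hence $\rho=0$. □

A *scenario tree* with branching dates $0\le b_1<\dots<b_m<T$ is a filtration $\mathbb E$ that is trivial before $b_1$, becomes a finite σ-algebra $\mathcal E^j$ at $b_j$, and changes at no other date. Every policy in $X_{\rm c}(\mathbb E)$ has finitely many paths.

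**Theorem 5.5.** *Assume (C4) and $K\ne\emptyset$. Let $Q\subset[0,T)$ be a dense set that contains all commitment dates. For every right-continuous filtration $\mathbb G$, every $\boldsymbol x\in X_{\rm c}(\mathbb G)$ and every $\varepsilon>0$, there is a scenario tree $\mathbb E\subset\mathbb G$ with branching dates in $Q$ such that $\operatorname{dist}(\boldsymbol x,X_{\rm c}(\mathbb E))\le\varepsilon$.*

*Proof.* We replace the pair $(\mathbb G,\boldsymbol x)$ finitely many times by a subfiltration and an arbitrarily close policy adapted to it.

*Step 1: finitely many stages.* Call $t$ *regular* if, for some $\delta>0$, the filtration is constant on $(t-\delta,t)\cap\mathbb T$ and on $(t,t+\delta)\cap\mathbb T$. The regular dates form an open subset of $\mathbb T$. Freezing preserves each of these two one-sided properties, because a short one-sided neighborhood either lies in the frozen interval or avoids it.

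Suppose that all dates with $d(t)<k$ are regular, which is vacuous for $k=0$. Let $C$ be the set of irregular dates with $d(t)\le k$. It is compact by lower semicontinuity, and $d=k$ on $C$. Apply Lemma 5.2 to $C$. Then apply Proposition 5.4 at $0$ and at each of the finitely many endpoints $b_j<T$. Afterwards all dates with $d(t)\le k$ are regular.

After the round $k=n$, every date is regular. By compactness and right-continuity, there are dates $0=b_1<\dots<b_m<b_{m+1}=T$ such that $\mathbb G$ is constant on each $[b_j,b_{j+1})$.

*Step 2: finitely many scenarios.* The random path $\boldsymbol x1_{[0,b_{j+1}]}$ is $\mathcal G_{b_j}$-measurable. Given $\mu>0$, choose increasing finite σ-algebras $\mathcal E^j\subset\mathcal G_{b_j}$ such that it is within $\mu$ of an $\mathcal E^j$-measurable random path. Then $\boldsymbol y^j:=\mathrm E(\boldsymbol x|\mathcal E^j)$ is within $2\mu$ of $\boldsymbol x$ on $[0,b_{j+1}]$.

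The random path $\boldsymbol y^1\oplus_{b_2}\cdots\oplus_{b_m}\boldsymbol y^m$ is adapted to the resulting tree $\mathbb E$ and is within $2m\mu$ of $\boldsymbol x$. Its mismatch at $b_j$ is $\mathcal E^j$-measurable and has mean norm at most $4M\mu$. For small $\mu$, Lemma 5.1 with $C=\{b_1,\dots,b_m\}$ gives a nearby policy in $X_{\rm c}(\mathbb E)$.

*Step 3: moving the branching dates.* Let now $\boldsymbol x\in X_{\rm c}(\mathbb E)$. Put $b_0:=0$, and let $\mathcal E^0$ be trivial. Suppose that $b_j\notin Q$. The random path $\mathrm E(\boldsymbol x|\mathcal E^j)$ equals $\boldsymbol x$ on $[0,b_{j+1}]$. On each atom of $\mathcal E^{j-1}$, its finitely many values coincide on $[0,b_j]$.

Since $b_j$ is not a commitment date, for every $\mu>0$ there are a date $b'\in Q\cap(b_j,b_{j+1})$ and an $\mathcal E^j$-measurable random element $\boldsymbol y$ of $K$ such that $\|\boldsymbol y-\mathrm E(\boldsymbol x|\mathcal E^j)\|\le\mu$ and $\boldsymbol y1_{[0,b']}$ is $\mathcal E^{j-1}$-measurable. Let $\mathbb E'\subset\mathbb E$ be the tree in which $b'$ replaces $b_j$.

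The random path $\boldsymbol x\oplus_{b_{j-1}}\boldsymbol y\oplus_{b_{j+1}}\boldsymbol x$ is $\mathbb E'$-adapted and within $\mu$ of $\boldsymbol x$. Its two mismatches are measurable with respect to $\mathcal E^{j-1}$ and $\mathcal E^j$, respectively, and are bounded by $M\mu$. For small $\mu$, Lemma 5.1 with $C=\{b_{j-1},b_{j+1}\}$ gives a nearby policy in $X_{\rm c}(\mathbb E')$. Repeat this for each branching date outside $Q$. □

## 6 Convergence

We first consider arbitrary approximations of the information. They need not be nested or arise from grids.

**Definition 6.1.** *Let $\mathbb G$ and $\mathbb G_J$, $J\in\mathbb N$, be filtrations. A date $t\in[0,T)$ is missed if there is an event $A\in\mathcal G_t^+$ for which $\inf\{P(A\triangle B)\,|\,B\in\mathcal G^+_{J,t}\}$ does not tend to zero.*

**Theorem 6.2.** *(i) Assume (C4) and $K\ne\emptyset$. If the dates that are not missed are dense and include all commitment dates, then*

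$$\operatorname{dist}(\boldsymbol x,X_{\rm c}(\mathbb G_J))\to0\quad\text{for every }\boldsymbol x\in X_{\rm c}(\mathbb G).\tag{6.1}$$

*(ii) Property (6.1) holds for all such constraint systems if and only if no date is missed.*

*Proof.* (i) By Theorem 5.5, we may assume that $\boldsymbol x\in X_{\rm c}(\mathbb E)$ for a tree $\mathbb E\subset\mathbb G^+$ none of whose branching dates $b_1,\dots,b_m$ is missed. Put $b_{m+1}:=T$ and $\boldsymbol n_j:=\boldsymbol x1_{[0,b_{j+1}]}$. Then $\boldsymbol n_0$ is deterministic. For $j\ge1$, the variable $\boldsymbol n_j$ is $\mathcal G^+_{b_j}$-measurable and has a finite range $N_j$. Choose $\mathcal G^+_{J,b_j}$-measurable variables $\boldsymbol n_{J,j}$ with values in $N_j$ such that $P(\boldsymbol n_{J,j}\ne\boldsymbol n_j)\to0$.

Start from $\boldsymbol n_0$. At time $b_j$, select $\boldsymbol n_{J,j}$ if it extends the path segment selected so far. Otherwise select the first extension of that segment in a fixed ordering of $N_j$. This defines a policy in $X_{\rm c}(\mathbb G_J)$ that equals $\boldsymbol x$ with probability tending to one.

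(ii) Sufficiency follows from (i). Conversely, let $A\in\mathcal G_a^+$, and apply (6.1) to the system (4.1) and the policy $1_A1_{(a,T]}$. By (4.2), there are $\mathcal G^+_{J,a}$-measurable variables $\boldsymbol u_J$ that converge to $1_A$ in mean. The events $\{\boldsymbol u_J>1/2\}$ approximate $A$. □

From now on $\mathbb G=\mathbb F$ and $\mathbb G_J=\mathbb F_J^\downarrow$. Put $\mathbb T':=\bigcup_J\mathbb T_J$ and $\mathcal F_{t-}:=\sigma(\boldsymbol\zeta_s\,|\,s<t)$. The filtrations $\mathbb F_J^\downarrow$ are right-continuous. Since $\boldsymbol\zeta$ has right-continuous paths, the increasing σ-algebras $\mathcal F^\downarrow_{J,t}$, $J\in\mathbb N$, generate

$$\mathcal H_t:=\begin{cases}\mathcal F_t&\text{if }t\in\mathbb T',\\ \mathcal F_{t-}&\text{if }t\notin\mathbb T'.\end{cases}$$

Thus *$t$ is missed if and only if $\mathcal H_t\ne\mathcal F_t^+$.* There are at most countably many missed dates, because the spaces $L^2(\mathcal F_t^+)\ominus L^2(\mathcal F_{t-})$ are mutually orthogonal in the separable space $L^2(\mathcal F_T)$.

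For the converse statements we need costs that have the saddle structure (C1).

**Lemma 6.3.** *Let $g:\mathbb R^k\times\mathbb T\to\mathbb R^n$ be bounded and Borel. Assume that $g$ is smooth in $\eta$, with second derivatives that are bounded and vanish outside a fixed ball. There are a constant $L$ and a cost $c$ that satisfies (C1) and (C2) with affine growth functions, such that*

$$c(x,\eta,t)=x\cdot g(\eta,t)-L\sqrt{1+\eta\cdot\eta}\qquad\text{for }|x|\le M.$$

*Proof.* Put

$$c(x,\eta,t):=\min_{|u|\le M}\big\{u\cdot g(\eta,t)+L|x-u|\big\}-L\sqrt{1+\eta\cdot\eta}.$$

This function is Borel and convex in $x$, and it has the required growth. The square root is strongly convex on balls. For large $L$, the function $c(x,\cdot,t)$ is therefore a minimum of concave functions. If also $L\ge\sup|g|$, the minimum is attained at $u=x$ whenever $|x|\le M$. □

The square root adds the same constant to the objective $\Phi$ of every policy. We can now prove the main result.

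**Theorem 6.4.** *Fix nested finite grids whose mesh tends to zero.*

*(i) Assume (C1)–(C5). If no commitment date is missed, then $U_J\to\inf\mathcal P$.*

*(ii) Let $\boldsymbol\eta$ be an rcll Markov martingale with $\mathrm E\sup_t|\boldsymbol\eta_t|<\infty$, and let $\boldsymbol\xi=0$. If some date is missed, there is a problem with these data and $n=1$ that satisfies (C1)–(C5) and has $\lim_JU_J>\inf\mathcal P$.*

*(iii) Let (3.1) satisfy (C4) and have a commitment date. On a suitable probability space, there is a problem with these constraints and continuous data that satisfies (C1)–(C5) and has $\lim_JU_J>\inf\mathcal P$. This problem does not depend on the grids.*

*Proof.* (i) The missed dates are countable, so the other dates are dense. Combine Theorem 6.2(i) with Lemma 3.1.

(ii) Let $a$ be missed. We claim that there are $\varphi\in C_{\rm c}^\infty(\mathbb R^k)$ and $a<r<r'\le T$ such that

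$$\boldsymbol\chi:=\mathrm E\Big(\frac1{r'-r}\int_r^{r'}\varphi(\boldsymbol\eta_t)\,\mathrm dt\,\Big|\,\mathcal F_a^+\Big)$$

is not $\mathcal H_a$-measurable.

Suppose otherwise. Letting $r'\downarrow r$ shows that $\mathrm E(\varphi(\boldsymbol\eta_r)|\mathcal F_a^+)$ is $\mathcal H_a$-measurable for all $r\in(a,T)$. By the monotone class theorem, this extends to bounded Borel $\varphi$. The Markov property at $r$ then shows that $P(A\cap B|\mathcal F_a^+)$ is $\mathcal H_a$-measurable for all $A\in\mathcal H_a$ and $B\in\sigma(\boldsymbol\eta_t\,|\,t\ge r)$. As $r$ varies, these intersections form a π-system. It generates $\mathcal F_T$, because $\mathcal H_a\supset\mathcal F_{a-}$ and $\boldsymbol\eta$ is right-continuous. Hence $P(A|\mathcal F_a^+)$ is $\mathcal H_a$-measurable for every $A\in\mathcal F_T$. This gives $\mathcal F_a^+=\mathcal H_a$, a contradiction.

The bounded variables $\boldsymbol\chi$ and $\bar{\boldsymbol\chi}:=\mathrm E(\boldsymbol\chi|\mathcal H_a)$ have different second moments and thus different laws. The law of $\boldsymbol\chi$ is determined by the function $\vartheta\mapsto\mathrm E[\vartheta-\boldsymbol\chi]^+$. Together with Jensen's inequality, this yields a number $\vartheta$ with

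$$\mathrm E[\vartheta-\boldsymbol\chi]^+>\mathrm E[\vartheta-\bar{\boldsymbol\chi}]^+.$$

Take the constraints (4.1), $f=0$, and the cost of Lemma 6.3 for

$$g(\eta,t):=\frac{\varphi(\eta)-\vartheta}{r'-r}\,1_{[r,r']}(t).$$

Up to a constant, the policy $\boldsymbol u1_{(a,T]}$ costs $\mathrm E(\boldsymbol u(\boldsymbol\chi-\vartheta))$. By (4.2), the minimum over $X_{\rm c}(\mathbb F)$ is $-\mathrm E[\vartheta-\boldsymbol\chi]^+$. For a policy in $X_{\rm c}(\mathbb F_J^\downarrow)$, the variable $\boldsymbol u$ is $\mathcal H_a$-measurable, so the cost is at least $-\mathrm E[\vartheta-\bar{\boldsymbol\chi}]^+$. Lemma 3.1 gives the claim.

(iii) Let $a$ be a commitment date, and let $(x^1,\dots,x^m)\in K_a^m$ lie outside the closure of the convex set $\bigcup_{s>a}K_s^m$. By the Hahn–Banach theorem, there are bounded Borel functions $v^1,\dots,v^m$ such that

$$\frac1m\sum_i\int_0^Tv^i_t\cdot(y^i_t-x^i_t)\,\mathrm dt\ge3\qquad\text{for all }(y^1,\dots,y^m)\in\bigcup_{s>a}K_s^m.\tag{6.2}$$

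Let $\boldsymbol\iota$ be uniform on $\{1,\dots,m\}$, let $\boldsymbol w$ be an independent Brownian motion, and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. Set $\boldsymbol\eta_t:=\boldsymbol w_{[t-a]^+}\,e_{\boldsymbol\iota}$, $\boldsymbol\xi:=0$ and $f:=0$. For each $t>a$, the value $\boldsymbol\eta_t$ determines $\boldsymbol\iota$ almost surely. Hence $\boldsymbol\eta$ is a continuous Markov martingale, and $x^{\boldsymbol\iota}\in X_{\rm c}(\mathbb F)$.

Define $\Psi(\boldsymbol y):=\mathrm E\int_0^Tv_t^{\boldsymbol\iota}\cdot\boldsymbol y_t\,\mathrm dt$. A policy $\boldsymbol y\in X_{\rm c}(\mathbb F_J^\downarrow)$ is deterministic up to the first grid point strictly after $a$. Applying (6.2) to $y^i:=\mathrm E(\boldsymbol y|\boldsymbol\iota=i)$ gives $\Psi(\boldsymbol y)\ge\Psi(x^{\boldsymbol\iota})+3$.

It remains to approximate $\Psi$ by an admissible objective. Choose $\varphi_i\in C_{\rm c}^\infty(\mathbb R^m;[0,1])$ equal to one on $\{re_i\,|\,\delta\le|r|\le1/\delta\}$ and zero on the other coordinate axes. Put

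$$g(\eta,t):=\frac1m\sum_iv_t^i\quad\text{for }t\le a,\qquad g(\eta,t):=\sum_i\varphi_i(\eta)v^i_t\quad\text{for }t>a.$$

All policies are deterministic on $[0,a]$. For $t>a$, the variables $g(\boldsymbol\eta_t,t)$ are uniformly bounded and converge almost surely to $v_t^{\boldsymbol\iota}$ as $\delta\to0$. For small $\delta$, the objective $\Phi$ supplied by Lemma 6.3 therefore differs from $\Psi$ plus a constant by at most one on $X_{\rm c}(\mathbb F)$. By Lemma 3.1, $\lim_JU_J\ge\inf\mathcal P+1$. □

**Corollary 6.5.** *Under (C1)–(C5), $U_J\to\inf\mathcal P$ in each of the following cases.*

*(i) The constraints have no commitment dates.*

*(ii) $\mathcal F_0=\mathcal F_0^+$, and $\mathcal F_{t-}=\mathcal F_t^+$ for $0<t<T$.*

*(iii) $\mathbb F$ is right-continuous, and every commitment date belongs to one of the grids.*

Case (ii) includes Brownian filtrations and, more generally, Feller data [12, § III.2]. The convergence reported for the swing option in [8, Example 7.8] is thus correct. By Proposition 4.2, grids as in case (iii) always exist, and they can be chosen from the constraints alone. Proposition 4.5(ii) shows that right-continuity cannot be dropped there.

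**Remark 6.6.** The proof of Theorem 6.4(i) uses neither the Markov property nor the martingale property. Without them, the values $U_J$ still converge under the stated condition, although they need not be bounds.

## 7 Nonconvex and path-dependent constraints

The proof of Theorem 5.5 uses both the convexity of $K$ and the finite-dimensional state in (3.2). We now show that neither can be dropped, even when no date is missed. Path-dependent constraints are proposed as an extension in [8, Remark 3.2]. Here we impose them as hard constraints, and we make no claim about their penalized version.

A policy has *finitely many stages* if it is adapted to $\{\mathcal F_{\downarrow(t)}\}_{t\in\mathbb T}$ for some grid, whose rounding maps we denote by $\downarrow$ and $\uparrow$.

**Theorem 7.1.** *There is a bounded rcll Markov martingale $\boldsymbol\eta$ on $[0,2]$ that has no missed dates for any nested grids of vanishing mesh and has the following property. In each of the settings below, some problem with deterministic constraints and a cost bilinear in $(x,\eta)$ has minimum $-2$, while every feasible policy with finitely many stages costs at least $-1$.*

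*(i) The constraints have the form (3.1), with uniformly bounded compact sets $\Gamma(t)$ that need not be convex.*

*(ii) The decision $x_t$ lies in a fixed triangle in $\mathbb R^2$. It satisfies linear equations that involve $x_{\tau_0(t)}$, $x_{\tau_1(t)}$ and $x_{\tau_2(t)}$, where the maps $\tau_j$ are Borel and $\tau_j(t)\le t$.*

*Proof.* Let $\boldsymbol\sigma_1,\boldsymbol\sigma_2,\dots$ be fair bits and $\boldsymbol\epsilon_1,\boldsymbol\epsilon_2$ fair signs, all independent. Define

$$\boldsymbol\theta_1:=\sum_{j\ge1}\boldsymbol\sigma_j3^{-j},\qquad\boldsymbol\theta_2:=\tfrac32-\boldsymbol\theta_1=1+\sum_{j\ge1}(1-\boldsymbol\sigma_j)3^{-j},$$

$$\boldsymbol\eta_t:=\big(\boldsymbol\epsilon_11_{\{t\ge\boldsymbol\theta_1\}},\ \boldsymbol\epsilon_21_{\{t\ge\boldsymbol\theta_2\}},\ \boldsymbol\theta_1\boldsymbol\epsilon_11_{\{t\ge\boldsymbol\theta_1\}}\big).$$

Let $\boldsymbol\phi$ be bounded and $\mathcal F_s$-measurable, and let $A\subset\{\boldsymbol\theta_i>s\}$ be determined by the bits. Reversing the sign $\boldsymbol\epsilon_i$ shows that

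$$\mathrm E(\boldsymbol\epsilon_i\boldsymbol\phi1_A)=0.\tag{7.1}$$

In particular, $\boldsymbol\eta$ is a martingale. It is Markov because its present value determines its past.

The laws of $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$ have no atoms. With probability tending to one as $\delta\to0$, the path up to $t+\delta$ thus equals the path stopped at $[t-\delta]^+$. Every event in $\mathcal F_t^+$ is therefore a limit of events in $\mathcal F_{[t-\delta]^+}$, and no date is missed.

(i) For $i=1,2$, introduce variables $m^i,y^i,z^i,q^i$ with $z_t^i=\int_0^tm_s^i\,\mathrm ds$ and $q_t^i=\int_0^ty_s^i\,\mathrm ds$. Let $\Gamma(t)$ be given by

$$m^i=|y^i|\in\{0,1\},\quad z^i=z^im^i\in[0,2],\quad q^i=z^iy^i,\quad z^1+z^2\ge2t-\tfrac32.$$

Once $z^i$ is positive, $m^i=1$, and the continuous function $q^i/z^i=y^i\in\{-1,1\}$ is constant. The feasible paths are therefore exactly those with $y^i=\delta_i1_{(s_i,2]}$, where $\delta_i=\pm1$, $s_i\ge0$ and $s_1+s_2\le3/2$.

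Let the cost rate be $-3(\eta^1y^1+\eta^2y^2)$ on $[5/3,2]$ and zero before. The expected cost is $-\mathrm E(\boldsymbol\epsilon_1\boldsymbol\delta_1+\boldsymbol\epsilon_2\boldsymbol\delta_2)$. The policy $\boldsymbol y^i=\boldsymbol\eta^i$ attains the minimum $-2$.

Consider a policy with finitely many stages. For consecutive grid points $s<s'$, the variable $\boldsymbol\delta_i1_{\{\boldsymbol s_i<s'\}}$ is $\mathcal F_s$-measurable. Apply (7.1) with $A=\{s<\boldsymbol\theta_i<s'\}$ and sum over the cells to obtain

$$\mathrm E(\boldsymbol\epsilon_i\boldsymbol\delta_i)\le P\big(\boldsymbol s_i\ge{\uparrow}(\boldsymbol\theta_i)\big),\qquad i=1,2.$$

Almost surely ${\uparrow}(\boldsymbol\theta_1)+{\uparrow}(\boldsymbol\theta_2)>3/2$, so the two events on the right are almost surely disjoint. The cost is thus at least $-1$.

(ii) We replace the choice of $(s_1,s_2)$ by a distribution of stakes over a binary tree. For a finite binary word $w$ of length $k$, let $\bar w$ be its complement, and put

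$$l_w:=\sum_{j\le k}w_j3^{-j},\qquad G_w:=\big[l_w+2\cdot3^{-k-1},\ l_w+3^{-k}\big).$$

The interval $G_w$ consists of the dates whose ternary expansion begins with $w2$. These intervals partition $[0,1]$ up to a null set.

For $j=0,1$, let $\tau_j$ be the increasing affine map of $G_w$ onto $G_{wj}$, and of $1+G_w$ onto $1+G_{wj}$, for every $w$. Let $\tau_2$ translate $1+G_{\bar w}$ onto $G_w$. At all other dates let these maps be the identity. Then $\tau_j(t)\le t$, and preimages of null sets are null. For $x=(m,y)$ we require, almost everywhere,

$$|y_t|\le m_t\le1,\qquad x_t=x_{\tau_0(t)}+x_{\tau_1(t)},\qquad m_t=m_{\tau_2(t)}.$$

The cost rate is $-3\eta^1y$ on $G_\emptyset=[2/3,1)$, it is $-3\eta^2y$ on $1+G_\emptyset$, and it vanishes elsewhere.

On $G_w$ and on $1+G_{\bar w}$, let $\boldsymbol m_t$ be the indicator of the event that $w$ is a prefix of $\boldsymbol\sigma$. This event equals $\{l_w\le\boldsymbol\theta_1\le l_w+3^{-k}/2\}$. On it, $\boldsymbol\theta_1$ precedes $G_w$ and $\boldsymbol\theta_2$ precedes $1+G_{\bar w}$. Setting $\boldsymbol y=\boldsymbol\epsilon_1\boldsymbol m$ on $[0,1)$ and $\boldsymbol y=\boldsymbol\epsilon_2\boldsymbol m$ on $[1,2]$ therefore gives a feasible adapted policy. It attains the minimum $-2$.

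Now take a feasible policy with finitely many stages. Let $\boldsymbol\mu_w$ and $\boldsymbol\nu_w^1$ be the averages of $\boldsymbol m$ and $\boldsymbol y$ over $G_w$, and let $\boldsymbol\nu_w^2$ be the average of $\boldsymbol y$ over $1+G_{\bar w}$. Each of these quantities is the sum of the corresponding quantities for $w0$ and $w1$. Moreover, $|\boldsymbol\nu_w^i|\le\boldsymbol\mu_w$ and $\boldsymbol\mu_\emptyset\le1$. For every $k$, the negative of the cost is

$$\mathrm E(\boldsymbol\epsilon_1\boldsymbol\nu^1_\emptyset+\boldsymbol\epsilon_2\boldsymbol\nu^2_\emptyset)=\mathrm E\sum_{w\in\{0,1\}^k}(\boldsymbol\epsilon_1\boldsymbol\nu^1_w+\boldsymbol\epsilon_2\boldsymbol\nu^2_w).\tag{7.2}$$

Order the words of length $k$ lexicographically, and let $\boldsymbol w^*$ be the prefix of $\boldsymbol\sigma$ of this length. Let $B_k$ be the event that $\boldsymbol\theta_1$ or $\boldsymbol\theta_2$ is within $3^{-k}$ of a grid point. Outside $B_k$ the following hold.

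- If $w\le\boldsymbol w^*$ and $t\in G_w$, then $t<\boldsymbol\theta_1+3^{-k}$, and so ${\downarrow}(t)<\boldsymbol\theta_1$.
- If $w\ge\boldsymbol w^*$ and $t\in1+G_{\bar w}$, then $t<\boldsymbol\theta_2+3^{-k}$, and so ${\downarrow}(t)<\boldsymbol\theta_2$.

By (7.1) with $\boldsymbol\phi=\boldsymbol y_t$ and $s={\downarrow}(t)$, the corresponding terms of (7.2) contribute zero outside $B_k$. Hence (7.2) is at most

$$2P(B_k)+\mathrm E\Big(\sum_{w>\boldsymbol w^*}\boldsymbol\mu_w+\sum_{w<\boldsymbol w^*}\boldsymbol\mu_w\Big)\le2P(B_k)+1.$$

Since $P(B_k)\to0$, the cost is at least $-1$. □
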